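\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\newcommand{\C}{\mathbb C}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Crit}{\operatorname{Crit}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title[Holes in random Julia sets]{The hole probability for Julia sets of Gaussian random SU(2) rational maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f$ be the quotient of two independent Gaussian random SU(2) polynomials of degree $N$. We prove that, as $N\to\infty$, the probability that the Julia set of $f$ has a hole anywhere on the sphere is asymptotic to $8|\cH|/(\pi N)$, where $|\cH|$ is the total area of the hyperbolic components of the Mandelbrot set. The probabilities that $f$ is hyperbolic and that $f$ is $J$-stable have the same asymptotics. Given a hole, with probability tending to one all $2N-2$ critical points are attracted to a single cycle. We also find the exponential rate for a hole containing a given disk.
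\end{abstract}

\maketitle

\section{Introduction and Notation}

This paper determines the probability that a random Julia set has a hole. The model is built from Gaussian random SU(2) polynomials, that is, from sums $\sum_{j=0}^N a_j\binom Nj^{1/2}z^j$ with independent standard complex Gaussian $a_j$.

Let $Hole_{N,r}$ be the event that such a polynomial has no zero in $|z|<r$. Zrebiec \cite{Zr}, adapting the method of Sodin and Tsirelson \cite{ST}, showed that $-\log\Prob(Hole_{N,r})$ is of order $N^2$. The estimate was extended to K\"ahler manifolds in \cite{SZZ}. A large deviation principle was proved in \cite{ZZ}, and the exact constant was computed in \cite{Zhu}.

Take two independent SU(2) polynomials $P,Q$ and put
$$f=P/Q.$$
The law of $f$ is a Fubini--Study volume on the space of rational maps of degree $N$. Its lemniscates were studied in \cite{LL,KW}. For fixed $a$, the solutions of $f(z)=a$ are distributed as the zeros of an SU(2) polynomial. For all but at most two values of $a$, the solutions of the iterated equation $f^n(z)=a$ equidistribute as $n\to\infty$ to a measure whose support is the Julia set $J(f)$. We ask when this limit leaves a hole, of any size and in any position.

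Three events are of interest:
\begin{itemize}
\item $Hole_N$: the Julia set is not all of $\C P^1$.
\item $Hyp_N$: $f$ is hyperbolic, that is, every critical orbit tends to an attracting cycle.
\item $Stab_N$: $f$ is $J$-stable, that is, its Julia set moves holomorphically under all small perturbations.
\end{itemize}
The second event implies the other two. Stable maps are open and dense \cite{MSS,Ly}, and it is conjectured that they are all hyperbolic. In each fixed degree, Rees \cite{Re} proved that $J(f)=\C P^1$ on a set of positive measure; see \cite{As,AGMV} for refinements. These theorems perturb a special map, and do not estimate the three probabilities.

Let $M$ be the Mandelbrot set. Let $\cH_n$ be the set of $\xi$ for which $w^2+\xi$ has an attracting cycle of period $n$ in $\C$, and let $\cH=\bigcup\cH_n$. We write $|E|$ for the area of $E\subset\C$.

\begin{theorem}\label{main}
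As $N\to\infty$, each of $N\Prob(Hole_N)$, $N\Prob(Hyp_N)$ and $N\Prob(Stab_N)$ converges to $\frac8\pi|\cH|$.
\end{theorem}

Periods one and two contribute $3$ and $\frac12$ to this constant. Numerical estimates of $|\cH|$ put it near $3.84$. The next theorem explains where it comes from.

\begin{theorem}\label{structure}
Condition on $Hole_N$, or on $Stab_N$, and let $N\to\infty$. With probability tending to one, $f$ is hyperbolic and has exactly one attracting cycle. This cycle has period $n$ with limiting probability $|\cH_n|/|\cH|$. It lies in $|w|\le3$ for a M\"obius coordinate $w$ which is centered at a critical point and magnifies by $N^{1+o(1)}$. In this coordinate $f$ converges in law, uniformly on compact sets, to $w^2+\xi$ with $\xi$ uniformly distributed in $\cH$.
\end{theorem}

Thus a hole of diameter about $1/N$ ends up capturing every critical orbit. In particular, the proportion of stable maps that are hyperbolic tends to one. We do not assume that $M\setminus\cH$ has zero area. A hole of fixed size is much rarer, and costs as much as two independent holes in the sense of \cite{Zr}.

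\begin{theorem}\label{disk}
For fixed $r>0$, as $N\to\infty$,
$$\log\Prob\big(J(f)\cap\{|z|<r\}=\emptyset\big)=2\log\Prob(Hole_{N,r})+o(N^2).$$
\end{theorem}

In Section 3 we follow the first iterates of every critical point, with total error $o(1/N)$. Section 4 controls the later iterates by parameter exclusion. Its bound periods come from Benedicks and Carleson \cite{BC}, its distortion and transversality sums from Tsujii \cite{Ts} (see also \cite{GS}), and its shrinking disks from Przytycki \cite{Pr}. The exclusion has to be quantitative in $N$ and must work next to an arbitrary small quadratic Julia set. For the latter purpose we run it along hybrid classes \cite{DH}. The final capture argument follows the idea of the density theorems in \cite{As2,ABC}.

The sphere carries the metric $|dz|/(1+|z|^2)$, with distance $d$ and disks $B(z,\rho)$. The norm of $Df$ is $f^\#$, and $\Crit$ is the critical set. We put
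$$z_k=f^k(z),\qquad D_k(z)=(f^k)^\#(z),\qquad L=\lfloor\log N\rfloor.$$
The degree $N$ is always large. Constants $C$, and those implicit in $\asymp$, do not depend on $N$.

\section{SU(2) Invariance}

Write $(P,Q)=\sum\alpha_j\binom Nj^{1/2}z^j$, with independent standard Gaussian vectors $\alpha_j\in\C^2$. We use the invariant norm for which the $\binom Nj^{1/2}z^j$ are orthonormal. The law of $f$ is unchanged by rotations of the source or of the target. Let $\alpha_j(y)$ be the coefficients in a rotated coordinate centered at $y$. Then
$$f(y)=[\alpha_0(y)],\qquad f^\#(y)=\sqrt N\,|\alpha_0(y)\wedge\alpha_1(y)|\,|\alpha_0(y)|^{-2}.$$
Put $e(x,y)=\min(1,\sqrt N\,d(x,y))$.

\begin{lemma}\label{cond}
Let $n\le(\log L)^2$ and $\sigma=\prod_{i=1}^n e(y,x_i)$. For each point $x$ listed $m$ times among the $x_i$, condition on $\alpha_0(x),\dots,\alpha_{m-1}(x)$. Then $\alpha_0(y)$ is Gaussian with covariance at least $N^{-o(1)}\sigma^2I$. The same holds for $\alpha_1(y)$ if we also condition on $\alpha_0(y)$. Consequently, within the event $|\alpha_0(y)|\le2L$,
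$$\Prob\big(f(y)\in B(x,\rho)\big)\le N^{o(1)}\frac{\rho^2}{\sigma^2},\qquad \Prob\big(f^\#(y)\le\rho\big)\le N^{o(1)}\frac{\rho^2}{N\sigma^2}.$$
\end{lemma}

\begin{proof}
Rotate $y$ to $0$. The conditional variance of $P(0)$ is the supremum of $|h(0)|^2/\|h\|^2$ over the $h$ that vanish at the $x_i$. Take $h=\prod(1-z/x_i)$. Since $\binom Nk\ge(N/n)^k$ for $k\le n$,
$$\|h\|\le\prod\big(1+\sqrt{n/N}/|x_i|\big)\le(2\sqrt n)^n/\sigma=N^{o(1)}/\sigma.$$
For $\alpha_1$ use $\sqrt N\,zh$. The first event makes one component of $\alpha_0$ smaller than $2L\rho$. The second makes one component of $\alpha_1$ smaller than $2L\rho/\sqrt N$.
\end{proof}

The lemma also applies when each point is chosen using the values already revealed, as happens along an orbit.

Let $\delta(z)\le1$ be the largest radius such that the branch of $f^{-1}$ sending $f(z)$ to $z$ extends to $B(f(z),\delta(z))$. If $\delta(z)<1$, the boundary of its image contains a critical point $c$ with $d(f(z),f(c))=\delta(z)$. We say that $c$ \emph{obstructs} $z$. Put $r(z)=\delta(z)/f^\#(z)$, with $r=0$ on $\Crit$.

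\begin{lemma}\label{geom}
There is a constant $\lambda\ge200$ such that, with $\Lambda=N^\lambda$, the following event $\cB$ has probability at least $1-N^{-10}$.
\begin{enumerate}
\item $|\alpha_j(y)|\le L$ for all $j,y$, and the Gram matrix of $P,Q$ is within $N^{0.6}$ of $NI$.
\item $f$ has degree $N$ and no indifferent cycle. No orbit of a critical value meets $\Crit$.
\item The critical points are simple and $1/\Lambda$-separated, and two of them are at least $1/10$ apart. Also $f^\#\le\sqrt\Lambda$, and the ratio of any two of $f^\#(z)$, $r(z)$, $d(z,\Crit)$ is at most $\sqrt\Lambda$.
\end{enumerate}
On $\cB$, any branch $\psi$ of $f^{-j}$ on $B(x,R)$, with $j\ge1$ and $R\le1$, satisfies
\begin{equation}\label{koebe}
R\,\psi^\#(x)\le C\,d(\psi(x),\Crit),\qquad R\,|\nabla\log\psi^\#(x)|\le C.
\end{equation}
In particular $|\nabla\log f^\#|\le C/r$, and $r$ is $C$-Lipschitz.
\end{lemma}

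\begin{proof}
When $\|P\|,\|Q\|\le N$, the coefficients are $N^C$-Lipschitz functions of the rotation. So (1) follows from Gaussian tail bounds and a net. The maps excluded in (2) lie in countably many proper real algebraic subsets.

At a fixed point, $\Prob(|\alpha_0\wedge\alpha_1|+|\alpha_0\wedge\alpha_2|\le s)\le Cs^3$. Taking a net of mesh $sN^{-C}$, we see that this sum exceeds $N^{-C'}$ everywhere, except with probability $N^{-11}$. Then $|\alpha_0|\ge N^{-C}$ everywhere. In rotated coordinates centered at $z$ and $f(z)$, the map $f$ is therefore bounded by $1$ on a disk of radius $N^{-C}$, and $|f'(0)|+|f''(0)|\ge N^{-C}$. Cauchy's estimates and the inverse function theorem give the separation, the comparison of $f^\#$ with $d(\cdot,\Crit)$, and $\delta\ge N^{-C}(f^\#)^2$.

The function $|\alpha_0(y)\wedge\alpha_1(y)|$ is a multiple of $\prod_{c\in\Crit}\sin d(y,c)$. If $\Crit\subset B(c,1/10)$, it would be exponentially small at distance $1/5$ from $c$, contrary to the bounds just proved. So each $\psi$ is univalent and omits two points $1/10$ apart. Rotate to $\infty$ the one farther from $\psi(x)$. Koebe's theorems give \eqref{koebe}, and hence $r\le C\,d(\cdot,\Crit)$. The Lipschitz bound follows from $|\nabla\delta|\le f^\#$.
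\end{proof}

Choose a critical point uniformly and conjugate by a random rotation taking it to $0$. Call the resulting law $\Prob^0$. The expected number of critical points with a given invariant property is $2N-2$ times its $\Prob^0$-probability.

By the Kac--Rice formula, $\Prob^0$ is the Gaussian law conditioned on the vanishing of the component of $\alpha_1$ orthogonal to $\alpha_0$, and weighted by $|\alpha_0\wedge\alpha_2|^2/|\alpha_0|^2$. The weight is at most $L^2$ on $\cB$. Hence Lemma \ref{cond} remains usable, with $0$ listed twice. The vector $\alpha_0$ is still standard, so $v=f(0)$ is uniform on the sphere.

Write $f=v+p/q$ with $q=Q$ and $p=P-vQ$. Let $a_2,\dots,a_N$ and $b_0,\dots,b_N$ be the normalized coefficients of $p$ and $q$. Let $\nu$ be the law under which they are independent standard Gaussians, weighted by $|a_2b_0|^2$. In these variables
\begin{equation}\label{palm}
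d\Prob^0=\tfrac1\pi\,e^{\|p\|^2-\|p+vq\|^2}\,dm(v)\,d\nu(p,q),
\end{equation}
where $m$ is Lebesgue measure. If $|v|\le N^{-0.7}$, the Gram condition in (1) makes the exponential equal to $1+o(1)$. In this range the Gram condition also fails with superpolynomially small $m\otimes\nu$ measure. So $\cB^c$ has mass $O(N^{-10})$ there for both measures.

\section{The first iterates of a critical point}

Put $\theta=\Lambda^{-100}$ and $\Theta=\theta^{-1000}$. Fix an integer $n_0$, independent of $N$, with $N^{0.01n_0-65}\ge\Theta$. An event \emph{costs} $a$ if its intersection with $\cB$ has probability at most $N^{-a+o(1)}$.

A disk $B(z,\rho)$ with $\theta^3\le\rho\le1/L$ is \emph{tame} if, for all $y$ in it and all $k\le L$,
$$0<\tfrac12D_k(z)\le D_k(y)\le\min\big(2D_k(z),1/\rho\big).$$
It is \emph{near} $v$ if $d(z,v)\le L^2\rho$. A critical point, or its value $v$, is \emph{free} if for some $2\le\tau\le L$ the following hold.
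\begin{itemize}
\item[(F1)] $r(v_k)\ge1/\Lambda$ for $k<\tau$, $D_k(v_i)\ge1/\Lambda$ for $i+k\le\tau$, and $D_\tau(v)\ge\Theta$.
\item[(F2)] There is no tame disk near $v$.
\end{itemize}
For a vector field $X$ put $T_n(X)=\sum_{k=0}^n(Df^k(v))^{-1}X(v_k)$.

We fix a set $Z\ni0$ of $N^{o(1)}$ points that meets $B(z,\rho/4)$ whenever $\rho\ge\theta^3$ and $d(z,0)\le2L^2\rho$. Until Proposition \ref{adm} we work under $\Prob^0$.

\begin{lemma}\label{far}
Outside an event of cost $2.01$, if $|v|>N^{-0.7}$ then $0$ is free with $\tau=n_0$, and $|T_\tau(\partial_z)|\ge1/\Lambda$.
\end{lemma}

\begin{proof}
The vector $\alpha_0/|\alpha_0|$ determines a Haar distributed rotation $g$ with $g(0)=v$. A tame disk near $v$ does not contain the critical point $0$, so it contains some $y\in g(Z)$ with $d(y,0)\ge N^{-0.7}/L^3$. For (F1) and (F2) it suffices to show, for each such $y$ and outside an event of cost $2.01$, that for $k<n_0$
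\begin{equation}\label{eight}
f^\#(y_k)\ge N^{-8},\quad\text{and}\quad f^\#(y_k)\ge N^{0.01}\text{ with at most $8$ exceptions.}
\end{equation}

Reveal $\alpha_0(y_0),\alpha_0(y_1),\dots$ in turn. Call $k$ a \emph{collision of depth} $\beta>0$ if the least of $e(y_k,0)$ and the $e(y_k,y_i)$, $i<k$, equals $N^{-\beta}$. Let $k_1<k_2<\cdots$ be the collisions, with depths $\beta_i$. We may fix the $k_i$, and fix the $\beta_i$ to within $1/L$, grouping all depths above $1$ together.

Let $\chi_i$ be the cost of the first $i$ collisions. Let $N^{-s_i}$ be the value of $\sigma$ in Lemma \ref{cond} at $y_{k_i}$. At other times $\sigma=1$. Among $0$ and the noncolliding points, at most one has $e(y_k,\cdot)<\frac12$. Hence, up to $o(1)$,
$$\chi_1\ge1+2\beta_1,\qquad \chi_{i+1}\ge\chi_i+1+2\beta_{i+1}-2s_i,\qquad s_i\le(i+1)\beta_i,$$
and the term $2s_i$ may be dropped unless $k_{i+1}=k_i+1$. We discard a configuration as soon as $\chi_i\ge2.01$. This leaves $\beta_1\le0.505$ and $\beta_2\le0.51$.

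We claim that $\chi_i\ge1.78+2\beta_i$ for $i=2$ or for $i=3$.
\begin{itemize}
\item If $k_1=0$, then $\beta_1\le0.2$, so $\chi_2\ge1.6+2\beta_2$ and $\beta_2\le0.205$. Hence $\chi_3\ge2.6-4\beta_2+2\beta_3\ge1.78+2\beta_3$.
\item If $e(y_{k_1},0)\ge\frac12$, then $s_1\le\beta_1$, so $\chi_2\ge2+2\beta_2$. The same bound holds if $k_2>k_1+1$.
\item In the remaining case $k_1>0$, $e(y_{k_1},0)<\frac12$ and $k_2=k_1+1$. If $e(y_{k_2},0)=1$, then $s_2\le\beta_2$, so $\chi_3\ge3-2\beta_1+2\beta_3\ge1.99+2\beta_3$. If not, then $|P(y_{k_1})|\le CLN^{-1/2}$, so $|P(0)|\le CL(N^{-1/2}+N^{-\beta_1})$. This condition on $\alpha_0$ costs a further $2\beta_1-0.01$, and $\chi_2\ge1.99+2\beta_2$.
\end{itemize}
For the index $i$ in the claim we are left with $\beta_i\le0.115$, and then $\chi_{i+1}\ge2.78-2i\beta_i\ge2.09$. So we may assume that there are at most three collisions, all of depth at most $1$.

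Now condition on all the values $\alpha_0(y_k)$. Call two points neighbors if $e<\frac12$. At most six of the $y_k$ have a neighbor among $0$ and the other $y_i$, and each has at most three. Given the other derivatives, Lemma \ref{cond} applies to $\alpha_1(y_k)$ with $\sigma\ge N^{-6}/C$, and with $\sigma\ge1/C$ if $y_k$ has no neighbor. So $f^\#(y_k)<N^{-8}$ costs $5$. Having $f^\#<N^{0.01}$ at three points without neighbors costs $2.94$. This proves \eqref{eight}.

Finally, take $y=v$ and write
\begin{equation}\label{split}
Df(v)\,T_\tau(X)=Df(v)X(v)+Y(X),
\end{equation}
where $Y$ does not involve $\alpha_1(v)$. For $X=\partial_z$, the event $|X(v)|<N^{-3}$ costs $3$. Off it, \eqref{split} is conditionally Gaussian with standard deviation at least $N^{-9}$. Its norm is then below $N^{-11}$ at cost $4$. Divide by $f^\#(v)\le\sqrt\Lambda$.
\end{proof}

Call $0$ a \emph{loop} if $|v|\le N^{-0.7}$, and define $u$ by $N^{-u}=\min(1,|a_2|,|b_0|)$. By \eqref{palm}, a loop with $u\ge u_0$ costs $1.4+4u_0$, so we assume $u\le0.16$. Put
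$$A=\tfrac12f''(0)=\tbinom N2^{1/2}a_2/b_0,\qquad \kappa=Av,\qquad z_*=N^{-0.501-u}.$$
Then $|A|z_*\ge N^{0.17}$, $|A|z_*^2=o(1)$ and $|v|\le N^{-0.039}z_*$. In the coordinate $w=Az$, on $|z|\le2z_*$, the map $f$ becomes
\begin{equation}\label{model}
\phi(w)=\kappa+w^2\big(1+O(L^{-2})\big),\qquad \phi'(w)=2w\big(1+O(L^{-2})\big).
\end{equation}
The error terms depend only on $p,q$. The \emph{exit point} of an orbit is its first point with $|z|>z_*$. In $\cE=\{|w|\ge10\sqrt{1+|\kappa|}\}$ we have $|\phi(w)|\ge0.98|w|^2$, so an orbit that enters $\cE$ exits within $C\log L$ steps.

For $\kappa\notin M$, let $T(\kappa)$ be the series $T_\infty(\partial_w)$ for the polynomial $w^2+\kappa$. It is holomorphic in $\kappa$ and tends to $1$ at infinity, so its zeros are discrete. Put
$$G_\eta=\{\kappa:\operatorname{dist}(\kappa,M)\ge\eta,\ |T(\kappa)|\ge\eta\}.$$
Then $|\C\setminus G_\eta|\to|M|$ as $\eta\to0$. Constants in the next lemma may depend on $\eta$.

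\begin{lemma}\label{loop}
Fix a small $\eta>0$. Outside an event of cost $2.01$, a loop has the following properties.
\begin{enumerate}
\item No tame disk near $v$ has a center $z$ with $Az\in\cE$.
\item If $\kappa\in G_\eta$, then $0$ is free and $|T_\tau(\partial_z)|\ge1/\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $y$ \emph{fast} if $f^\#(y_k)\ge N^{0.01}$ for all $k\le n_0$. Fix a set $Z'$ of $N^{0.003}$ points that meets $B(z,N^{-0.001}d(z,0))$ whenever $d(z,0)\ge1/N$. We first show that, outside an event of cost $2.01$, the following points are fast:
\begin{itemize}
\item[(a)] every $y\in Z'$ with $|y|\ge z_*/2$;
\item[(b)] if $\kappa\in G_\eta$, the exit point of $v+\zeta$, for every $\zeta\in Z$ with $|\zeta|\le|v|/L$.
\end{itemize}

Let $\Sigma$ be the set of $y$ with $|y|\ge z_*/2$ such that $(p/q)^\#(y)<2N^{0.01}$, or such that $(p/q)(y)$ is within $3N^{-1/2}$ of $0$ or of $y$. It does not depend on $v$. Apply Lemma \ref{cond} to $(p,q)$ with $0$ listed three times. Given $u$, the event $y\in\Sigma$ costs $0.974-6u$. Including the cost of the loop and of $u$, and summing over $Z'$, the total cost is at least
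$$1.4+4u+0.974-6u-0.003\ge2.05.$$

For (b), fix $p,q,\zeta$ and let $w_k=\phi^k(\kappa+A\zeta)$, with exit time $j$. For $\kappa\in G_{\eta/2}$ this orbit stays away from $0$ and enters $\cE$ in a bounded number of steps. This is immediate for $|\kappa|\ge200$, and follows by compactness otherwise. So $2^j\le CL$, and \eqref{model} gives
\begin{equation}\label{exit}
|(\phi^k)'(w_0)|\asymp2^k|w_k/\kappa|\quad(k\le j),\qquad \Big|\sum_{k\le j}\frac1{(\phi^k)'(w_0)}\Big|\asymp1.
\end{equation}
Hence $|\partial_\kappa\log w_k|\le C2^k/|\kappa|$, with the reverse inequality for $k=j$. These estimates persist on a disk of radius $2^{-j}|\kappa|/C$ about any $\kappa\in G_\eta$, and for large $C$ the function $w_j$ is injective there. Cover each dyadic range of $|\kappa|$ by such disks and change variables. The set of loop values $v$ whose exit point lies in $\Sigma$ has area at most
$$N^{-1.4+o(1)}\int_{\Sigma\cap\{|y|\le1\}}|y|^{-2}\,dm(y).$$
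Integration against $\nu$ again gives cost $2.05$.

If a point $y$ in (a) or (b) is outside $\Sigma$, then $f^\#(y)\ge N^{0.01}$, and $f(y)$ is not a collision for the orbit in question. By Lemma \ref{cond}, it costs $0.98$, given $v$, for a noncolliding point among the first $C\log L$ to have $f^\#<N^{0.01}$ or to be followed by a collision. Adding the cost $1.4$ of the loop proves (a) and (b).

Taking $\zeta=0$ and $\tau=j+n_0$ gives (F1). It also gives the bound on $T_\tau$, by \eqref{exit} and $D_j(v)\ge N^{0.03}$.

Now let $B(z,\rho)$ be tame and near $v$. If $4L^3\rho\le|v|$ and $\kappa\in G_\eta$, the disk contains a point $v+\zeta$ as in (b). Its derivative reaches $\Theta$, which is impossible. This also covers such small disks in (1), since $Az\in\cE$ then forces $|\kappa|>90$, so that $\kappa\in G_\eta$. We may therefore assume $\rho\ge(d(z,0)+|v|)/L^4$.

Put $\rho_k=\rho D_k(z)$. The $k$th image of the disk contains $B(z_k,\rho_k/2)$ and omits $0$, so $\rho_k\le2d(z_k,0)$. It suffices to show that $z$ exits at a time $k\le C\log L$ with $\rho_k\ge L^{-C}d(z_k,0)$. The image then contains a point from (a), contrary to tameness.

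The ratio $\rho_k/|z_k|$ increases while the orbit is in $\cE$. This settles (1). It also settles the case $|\kappa|\ge L^{10}$, where $Az\in\cE$ because $d(z,0)\ge\rho/2$.

Let $\kappa\in G_\eta$ and $|\kappa|\le L^{10}$. There is a constant $m$ such that $|(\phi^m)'(w)|\ge2$ whenever $w,\dots,\phi^m(w)\notin\cE$. For bounded $\kappa$ this follows by compactness from the hyperbolicity of $w^2+\kappa$. For large $\kappa$ it holds because $\phi(w)\notin\cE$ forces $|w|\asymp|\kappa|^{1/2}$. Initially $|A|\rho\ge L^{-4}/4$, while $|A|\rho_k\le CL^5$ outside $\cE$. So the orbit enters $\cE$ within $C\log L$ steps. In each of the last $m$ steps we still have $|A|\rho_{k+1}\ge(|A|\rho_k)^2/C$. Thus $\rho_k/|z_k|\ge L^{-C}$ on entry.
\end{proof}

Call a loop \emph{trapped} if $|a_2|,|b_0|\ge1/L$ and the orbit of $0$ stays in $|w|\le3$. Then $|A|=N^{1+o(1)}$.

We use the following result of Douady and Hubbard \cite{DH}, in the form given by McMullen \cite[\S4]{Mc}. Suppose that $h_t(w)$ is holomorphic for $|t|<1$, $|w|<20$, that $h_t(0)=h_t'(0)=0$, and that $|h_t|\le\epsilon$ with $\epsilon$ small. Then the set of $\kappa$ for which the critical orbit of $\kappa+w^2+h_t(w)$ stays in $|w|\le3$ is $\Phi_t(M)$, where:
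\begin{itemize}
\item the map with $\kappa=\Phi_t(\xi)$ is hybrid conjugate to $w^2+\xi$;
\item $\Phi_t(\xi)=\xi+O(\epsilon)$, and $\Phi_t(\xi)$ is holomorphic in $t$;
\item $\Phi_t$ extends to a $(1+O(\epsilon))$-quasiconformal map of $\C$.
\end{itemize}
We apply this to $v+e^tp/q$ in the coordinate $w=e^tAz$, where $\epsilon=o(1)$. The Jacobians of the $\Phi_t$ tend to $1$ in $L^1_{loc}$. Together with area distortion \cite{Ast}, this gives, for Borel sets $E\subset M$,
\begin{equation}\label{area}
|\Phi_t(E)|=|E|+o(1),\qquad |\Phi_t(E)|\le C|E|^{1/2}.
\end{equation}
The \emph{class} of a trapped critical point is $\xi=\Phi_0^{-1}(\kappa)$.

We have $dm(v)=|A|^{-2}dm(\kappa)$ and $\int|A|^{-2}d\nu=4/(N(N-1))$. The part of this integral where $\min(|a_2|,|b_0|)<1/L$ is $o(N^{-2})$. So \eqref{palm} and \eqref{area} give
\begin{align}
\Prob^0(\text{trapped},\ \xi\in E)&=\frac{4|E|+o(1)}{\pi N^2},\label{count}\\
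\Prob^0(\text{untrapped loop},\ \kappa\notin G_\eta)&\le\frac{4(|\C\setminus G_\eta|-|M|)+o(1)}{\pi N^2}.\label{rest}
\end{align}

\begin{lemma}\label{others}
Outside an event of probability $o(N^{-2})$, if $0$ is trapped then every other critical point $c$, with value $y$, satisfies $d(y,c)>N^{-0.6}$ and $d(y_k,0)>N^{-0.6}$ for $k\le n_0$. Moreover, along the orbit of $y$,
\begin{equation}\label{trans}
|T_{n_0}((z-\zeta)\partial_z)|\ge1/\Lambda\quad\text{for all }|\zeta|\le N^{-0.99}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on $\alpha_0,\alpha_1,\alpha_2$, in the event that $0$ is a loop with $|\kappa|\le3$ and $|a_2|,|b_0|\ge1/L$. This event has probability $O(N^{-2})$. On $\cB$, Taylor's formula shows that there is no other critical point within $N^{-1/2}L^{-3}$ of $0$.

At any farther point $c$, given $\alpha_0(c)$, the Kac--Rice intensity of critical points is at most $N^{1+o(1)}$ on $\cB$, by Lemma \ref{cond}. So it suffices to show that a violation costs more than $1$ when $c$ is conditioned to be critical. Here $y$ falls in a disk of radius $\rho$ with probability at most $N^{o(1)}\rho^2$.

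Count collisions with $c$ as well, and let $\epsilon=10^{-3}/n_0$. The first collision of depth at least $\epsilon$ costs $1+2\epsilon$ if no collision precedes it. If one does, the two together cost $2-2(n_0+5)\epsilon$. So we may assume that all depths are below $\epsilon$. This gives the distance bounds, and also $\sigma\ge N^{-0.003}$ for each derivative.

Outside an event of cost $1.1$, all the $f^\#(y_k)$, $k<n_0$, exceed $N^{-0.1}$ and at most one is below $1$. Then $|Y(\partial_z)|\le CN^{0.1}$ in \eqref{split}. With $\mu=\sqrt N/|\alpha_0(y)|$, this gives $|Df(y)T_{n_0}(\partial_z)|\le2L\mu$.

On the other hand, $Df(y)T_{n_0}(z\partial_z)$ is conditionally Gaussian with standard deviation at least $\mu N^{-0.004}|y|/(1+|y|^2)$. Averaging over $y$, its norm is below $\mu N^{-0.98}$ at cost $1.9$. Since $f^\#(y)\le L\mu$, we obtain \eqref{trans}.
\end{proof}

Call $f\in\cB$ \emph{admissible} in either of the following cases.
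\begin{itemize}
\item Every critical point is free, and has $|T_\tau(\partial_z)|\ge1/\Lambda$ in the coordinate centered at it.
\item One critical point is trapped and satisfies Lemma \ref{loop}(1). All the others are free with $\tau=n_0$ and satisfy the conclusions of Lemma \ref{others}.
\end{itemize}

\begin{proposition}\label{adm}
The map $f$ is admissible with probability $1-o(1/N)$. For Borel $E\subset M$, it is admissible with a trapped point of class in $E$ with probability $(8|E|+o(1))/(\pi N)$.
\end{proposition}

\begin{proof}
Multiply the bounds in Lemmas \ref{far}--\ref{others} and in \eqref{count}, \eqref{rest} by $2N-2$. Admissibility does not involve $\eta$, so we may then let $\eta\to0$.
\end{proof}

\section{Second key lemma}

Our aim is Lemma \ref{key}, which controls the free critical orbits for all time. Let $f$ be admissible. If there is a trapped point, place it at $0$, let $U=\{|w|<10\}$, and let $K\subset\{|w|\le3\}$ be the set of points that never leave $U$. Otherwise put $U=K=\emptyset$.

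Along an orbit avoiding $\Crit$, a time $k$ is \emph{outer} if $z_k\notin U$, and $n$ is \emph{proper} if $n-1$ is outer. Let $[n]$ be the number of outer times less than $n$.

A \emph{passage} is a maximal run $z_i,\dots,z_{k-1}\in U$ followed by an outer time $k$. Then $10\le|Az_k|\le104$ and $r(z_k)\asymp1/|A|$. Since the trapped orbit stays in $K$, the inverse branches along the passage are defined on $B(z_k,5/|A|)$ and take values in $|w|\le11$. In particular $D_j\le CD_k$ for $i\le j\le k$, however long the passage is.

Put $\omega_k=D_k(z)/r(z_k)=D_{k+1}(z)/\delta(z_k)$ for outer $k$, and $\omega_k=0$ otherwise. Put
$$\Omega_n=\sum_{k<n}\omega_k,\qquad \ell_n=D_n/\Omega_n.$$
Then $\ell_n\le1$ at proper times, and
\begin{equation}\label{add}
\frac1{\ell_{n+m}(z)}=\frac1{\ell_n(z)D_m(z_n)}+\frac1{\ell_m(z_n)}.
\end{equation}

\begin{lemma}\label{dist}
There is a constant $c_0>0$ with the following property. If $n$ is proper for $z$ and $d(y,z)\Omega_n(z)\le c_0$, then for $k\le n$
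$$\tfrac12\le D_k(y)/D_k(z)\le2,\qquad d(y_k,z_k)\le2D_k(z)\,d(y,z).$$
Moreover, some $n'\in\{n,n+1\}$ is proper for $y$, with $D_{n'}(y)\asymp D_n(z)$ and $\Omega_{n'}(y)\asymp\Omega_n(z)$.
\end{lemma}

\begin{proof}
Let a disk about $z$ grow as long as the displayed bounds hold on it. An outer step $k$ changes $\log(D(y)/D(z))$ by at most $C\omega_kd(y,z)$, by Lemma \ref{geom}. By Koebe's theorem, so does any part of a passage ending at $k$. The total is at most $Cc_0$, so the bounds persist.

The outer times of $y$ and $z$ can differ only at points with $9\le|w|\le11$. The next time is then outer for both, and $D$ and $D/r$ change by bounded factors in that step. This gives the last assertion.
\end{proof}

A \emph{return} is an outer time $k$ with $r(z_k)<\theta$. A return $k\ge1$ is proper.

\begin{lemma}\label{noreturn}
Suppose that no time $k<n$ is a return. If $n$ is a return, then $D_n,\ell_n\ge\Lambda^{-4}$. If $n$ is proper, then $\ell_n\ge\theta^5$ and $D_n\ge\theta^52^{[n]/L}$.
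\end{lemma}

\begin{proof}
First let $n$ be outer. Put $R=\Lambda^{-2}$ if it is a return, and $R=\theta^3$ otherwise. We prove that, for outer $k<n$,
\begin{equation}\label{star}
D_n/\omega_k\ge2^{([n]-[k])/L}R/(C\sqrt\Lambda).
\end{equation}
The lemma follows by summing over $k$ and by using $\omega_k\ge1/C$ at the first outer time. For proper $n$ we apply this at $n-1$ and take one more step.

Let $\delta=\delta(z_k)\ge\theta^2/\sqrt\Lambda$. Suppose that the next $L$ outer times $k'$ precede $n$ and all have $\omega_{k'}<2\omega_k$. By Lemma \ref{dist}, the disk $B(z_{k+1},c_0\delta/2L)$ is tame. It is near the value of the obstructing critical point, or near every critical value if $\delta=1$. By (F2), the obstructing point must be the trapped one. The image of the inverse branch then joins $0$ to $z_k\notin U$, so $\delta\ge90/|A|$ and $Az_{k+1}\in\cE$. This contradicts Lemma \ref{loop}(1). Hence $\omega$ doubles within $L$ outer times, and it suffices to prove \eqref{star} when $[n]-[k]\le L$.

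We pull $B(z_n,R)$ back to $z_k$, counting each passage as one step. Before each of the at most $2L$ steps we decrease the radius by $R/4L$. Let $\psi$ be the current branch of $f^{-j}$, and $\Delta$ the decreased disk. By \eqref{koebe}, $\psi^\#$ varies on $\Delta$ by a factor of at most $L^C$. The set $\psi(\Delta)$ avoids $K$, because $\Delta$ does.

If the next step is a passage, then $\psi(\Delta)$ has diameter at most $L^C/|A|$. It lies in the range of \eqref{model}, and so can be pulled back through the whole passage.

If the next step is an outer one, it can be taken when $\psi(\Delta)$ contains no critical value. Suppose that it contains a critical value $v=\psi(x)$, necessarily free. If $j\ge\tau$, apply \eqref{koebe} to $f^\tau\circ\psi$ to get $\psi^\#(x)\le CL/(R\Theta)$. If $j<\tau$, then (F1) gives $\psi^\#(x)\le\Lambda$ and $r(x)\ge1/\Lambda$. The latter shows that $n$ is not a return, so $R=\theta^3$. In both cases
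$$\operatorname{diam}\psi(\Delta)\le L^C\Lambda\theta^3<\delta(z_{n-j-1}),$$
and the step can be taken after all.

We arrive at a branch on $B(z_n,R/2)$ sending $z_n$ to $z_k$. By \eqref{koebe}, $RD_k/D_n\le C\sqrt\Lambda\,r(z_k)$, as required.
\end{proof}

At a return $k$ put $h_k=\log(1/r(z_k))$ and $\gamma_k=\log(\omega_k/\Omega_k)=h_k+\log\ell_k$. The return is \emph{essential} if $\gamma_k\ge h_k/2$. Let $\Gamma_n$ be the sum of $\gamma_k$ over the essential returns $k<n$. A free critical value \emph{fails at time} $n\ge\tau$ if
$$\Gamma_n>10^{-4}\log\Omega_n.$$
Its orbit has no return before $\tau$, and $\Omega_\tau\ge D_\tau\ge\Theta$.

\begin{lemma}\label{bind}
(a) If no free critical value fails at any time $\le n$, then every free critical value $v$ satisfies
\begin{equation}\label{good}
\ell_m(v)\ge\Lambda^{-3}\Omega_m(v)^{-1/50}\quad\text{for proper }m\le n.
\end{equation}
(b) Suppose that no free critical value ever fails, and that the orbit of $z$ avoids $K\cup\Crit$. Then $D_n(z)$ is unbounded. If $z$ is a free critical value, then also $\limsup\ell_n(z)>0$ along proper times.
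\end{lemma}

\begin{proof}
For $m\le\tau$, (F1) gives $1/\ell_m\le L\Lambda^2$, which implies \eqref{good}. We continue by induction on $m$, following the orbit of a free critical value $z$.

Let $k<m$ be a return. Write $h=h_k$, $x=\log(1/\ell_k)$, $\delta=\delta(z_k)$ and $y=z_{k+1}$. Note that $\Lambda\le e^{h/100}$ and $1/\delta\le\sqrt\Lambda\,e^{2h}$. The obstructing critical point is free, and its value $v$ has $d(y,v)=\delta$.

Let $s\le m-k-1$ be the largest proper time of $y$, or $0$, with $\delta\Omega_s(y)\le c_0$. Lemma \ref{dist} and the inductive hypothesis for $v$ give $\ell_s(y)\ge e^{-h/10}$ and $D_s(y)\ge\Lambda^{-4}$. By \eqref{add},
\begin{equation}\label{after}
\frac1{\ell_{k+1+j}(z)}=\frac{1+e^{x-h}}{\delta D_j(y)}+\frac1{\ell_j(y)}.
\end{equation}
If $s=m-k-1$, this yields $1/\ell_m\le e^{x+3h}$.

Otherwise let $s'\ge s$ be the next outer time of $y$. Then $\ell_{s'}(y)\ge e^{-h/10}/C$, and
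$$\delta D_{s'}(y)\big(1/\ell_{s'}(y)+1/r(y_{s'})\big)>c_0.$$
We claim that
\begin{equation}\label{release}
\delta D_{s'}(y)\ge e^{-h/10}/C.
\end{equation}
If not, then $r(y_{s'})\le C\delta D_{s'}(y)\le\Lambda^{-10}$. So $s'$ does not end a passage, and $s'=s$. Also $v_s\notin U$ and $r(v_s)\le C\delta D_s(y)$. But \eqref{good} at time $s+1$ gives
$$\sqrt\Lambda\,D_s(v)\ge\Lambda^{-3}\big(D_s(v)/r(v_s)\big)^{0.98}.$$
Since $D_s(v)\le C/\delta$, this forces $r(v_s)\ge e^{-h/10}$, which proves \eqref{release}.

Call the first return of the orbit \emph{leading}. After a leading return $k$, let the next leading return be the first return $k'\ge k+1+s'$. By \eqref{add}, \eqref{after}, \eqref{release} and Lemma \ref{noreturn},
\begin{equation}\label{rec}
\log(1/\ell_{k'})\le\tfrac14h+(x-h)^+,\qquad D_{k'}\ge e^{h/2}D_k.
\end{equation}
The nonnegative quantity $\frac14h+(x-h)^+$ is at most $\gamma_k-\frac14h$ if $k$ is essential, and at most $x-\frac14h$ if it is not. The first return is essential, by Lemma \ref{noreturn}. Summing, we get
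\begin{equation}\label{depth}
\sum_{\text{leading }k<m}h_k\le4\Gamma_m.
\end{equation}
By \eqref{rec}, each $x$ is at most this sum. Apply \eqref{after} and Lemma \ref{noreturn} after the last leading return. We obtain
$$\log(1/\ell_m)\le16\Gamma_m+6\log(1/\theta)\le\tfrac1{50}\log\Omega_m,$$
which proves (a).

For (b), the same construction applies to the orbit of $z$, with no time limit. Each $s$ is finite, since $\omega_j(y)\ge\Lambda^{-5}$ at every outer $j<s$. If there are finitely many leading returns, both assertions follow from Lemma \ref{noreturn} and \eqref{add}. If there are infinitely many, \eqref{rec} shows that $D_n$ is unbounded.

Suppose finally that $z$ is a free critical value and that $\ell_{k'}\le\Lambda^{-5}$ at all late leading returns. By Lemma \ref{noreturn}, the times from $k+1+s'$ to $k'-1$ contribute at most $\Lambda^4D_{k'}\le\Omega_{k'}/2$ to $\Omega_{k'}$. So
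$$\Omega_{k'}\le2\Omega_{k+1+s'}\le4\Omega_{k+1}\le8e^h\Omega_k.$$
By \eqref{depth}, $\log\Omega_{k'}\le8\Gamma_{k'}+O(1)$ as $k'\to\infty$. Since $\Omega_{k'}\ge D_{k'}\to\infty$, the value $z$ fails, a contradiction.
\end{proof}

We now vary $f$ in one of two families, defined for $|t|<1$:
$$\text{(I)}\quad f_t=f+t,\qquad\qquad\text{(II)}\quad f_t=\frac{\Phi_t(\xi)}{e^tA}+e^t\,\frac pq\quad(\xi\in M).$$
In family (II) the hybrid class of the trap is constant. In both families $f_t$ is $f_0$ followed by a M\"obius map, so the critical points do not move. We have $\partial_tf_t=X_t\circ f_t$, where $X_t=\partial_z$ in (I). In (II), $X_t=(z-\zeta)\partial_z$, with $|\zeta|\le C/|A|$ for $|t|\le\frac12$ by Cauchy's estimate.

Mark a critical point $c$, with $c=0$ in (I) and $c\ne0$ in (II), and put $v_n(t)=f_t^{n+1}(c)$. Then $v_n'=Df_t^n(v_0)\,T_n(X_t)$. Call $t$ \emph{admissible} if $|t|\le N^{-2}$ and $f_t$ is admissible, with no trap in (I) and with its trap at $0$ in (II). For such $t$ we have $|T_\tau(X_t)|\ge1/\Lambda$.

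\begin{lemma}\label{param}
Let $t_0$ be admissible, and let $n\ge\tau$ be proper for $v_0(t_0)$. Suppose that no free critical value of $f_{t_0}$ fails up to time $n$. Compute $D_n$ and $\Omega_n$ at $t_0$. Then $D_n\ge\Omega_n^{0.9}$, and on the disk $|t-t_0|\le\Lambda^{-7}/\Omega_n$ we have $D_n(t)\asymp D_n$ and
$$\frac{D_n}{4\Lambda}|t-t'|\le d(v_n(t),v_n(t'))\le\Lambda^2D_n|t-t'|.$$
\end{lemma}

\begin{proof}
By \eqref{good}, $D_k\ge\Omega_k^{0.9}$ at proper times $\tau\le k\le n$. From such a time to the next, $\Omega$ grows by at least $D_k/C$. So at most $C2^{j/10}$ of these times have $2^j\le\Omega_k<2^{j+1}$. The sum of $1/D_k$ over all of them is therefore at most $C\Theta^{-0.8}$. The sum over $k\le\tau$ is at most $2L\Lambda$.

An outer step $k$ changes $T$ by at most $C/D_{k+1}$. Consider a passage from time $i$ to time $k$. The trapped orbit stays trapped throughout the family, so the inverse branch $\psi_t$ of the passage is defined on $B(v_k(t_0),1/|A|)$ for all $|t|<1/10$. It is holomorphic in $t$ and bounded by $C/|A|$. Differentiating $v_i=\psi_t(v_k)$ shows that the whole passage changes $T$ by at most $C/D_i$. Hence $|T_n(X_{t_0})|\ge1/(2\Lambda)$.

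Let a disk about $t_0$ grow as long as $D_k(t)$ stays within a factor $2$ of $D_k$, for all outer or proper $k\le n$. On that disk $|v_k'|\le\Lambda^2D_k$. An outer step $k$ changes $\log(D(t)/D(t_0))$ by at most $C\Lambda^2|t-t_0|\omega_k$. The same bound holds for a passage ending at $k$. Here we use Koebe's theorem in the space variable. In $t$ we use Harnack's inequality for $\log(C/|\psi_t'|)$, which contributes at most $C|t-t_0|D_k/D_i\le C\Lambda|t-t_0|\omega_k$.

So the disk can grow to radius $\Lambda^{-3}/\Omega_n$. Its image under $v_n$ has diameter at most $2/\Lambda$. By Cauchy's estimate, $v_n'$ varies by at most $C\Lambda^{-2}D_n$ on the smaller disk of the statement. This gives the lower bound.
\end{proof}

Say that $c$ \emph{fails first} if its value fails at some time and no free critical value fails earlier.

\begin{lemma}\label{key}
In either family, the admissible $t$ at which $c$ fails first form a set of area at most $C\Lambda^{-30}$.
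\end{lemma}

\begin{proof}
Let $k_1<\dots<k_j$ be the essential returns before the failure. Record the integers $m_i=\lfloor\log\Omega_{k_i}\rfloor$ and $g_i=\lfloor\gamma_{k_i}\rfloor$. They satisfy
$$m_{i+1}\ge m_i+g_i,\qquad g_i\ge50\log\Lambda-1,\qquad \sum g_i\ge10^{-5}m_j.$$
Let $W$ be the set of parameters with a given record. Put $\rho_i=\Lambda^{-8}e^{-m_i}$ and $\rho_{j+1}=e^{-g_j}\rho_j$.

Let $t,t'\in W$ with $|t-t'|\le2\rho_i$, and let $k\le k'$ be the times of their $i$th essential returns. By Lemma \ref{param} at $t$, the point $v_k(t')$ is within $C\Lambda^{-6}\ell_k(t)$ of a free critical point. So $\omega_k(t')\ge\Lambda^4e^{m_i}$, which excludes $k'>k$. Thus $v_k(t)$ and $v_k(t')$ are both within $C\sqrt\Lambda\,e^{-g_i-m_i}D_k$ of the same critical point. Lemma \ref{param} now gives
$$|t-t'|\le\Lambda^{10}e^{-g_i}\rho_i.$$

Take a maximal $2\rho_i$-separated subset of $W$. It shows that the area of the $\rho_{i+1}$-neighborhood of $W$ is at most $4\Lambda^{20}e^{-2g_i}$ times that of the $\rho_i$-neighborhood. Hence
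$$|W|\le e^{-10^{-5}m_j}\prod_i4\Lambda^{20}e^{-g_i}.$$
The sum of one factor over $g_i$ is at most $\mu=C\Lambda^{-30}$. The sum over all records is therefore at most $\sum_{m\ge1}e^{-10^{-5}m}\mu(1+\mu)^m\le C\mu$.
\end{proof}

\section{Main Results}

It remains to show that an attracting cycle in the trap captures the other critical orbits. Consider a family (II) for which $w^2+\xi$ has no indifferent cycle. The repelling cycles in the trap stay repelling for $|t|<1$. So they, and hence $\partial K_t$, move by a holomorphic motion $H_t$. This motion stays in $|z|\le C/|A|$, so its speed is less than $1$ for $|t|\le\frac12$.

\begin{lemma}\label{capture}
In a family (II) with $\xi\in\cH$, consider the admissible $t$ at which no free critical value fails. For almost every such $t$, all critical points are attracted to the attracting cycle in $K_t$.
\end{lemma}

\begin{proof}
The trapped point is attracted to the cycle, and the interior of $K_t$ lies in its basin. Mark a free critical point.

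Suppose that its orbit lands in $\partial K_t$. It first does so at a proper time $n>\tau$, where $|v_n'|>1$ by Lemma \ref{param}. Extend $H_t$ to the plane \cite{Sl}. The map $t\mapsto H_t^{-1}(v_n(t))$ is locally quasiregular (see \cite{DH,BH}), and it is not constant because $|v_n'|>1$. The hyperbolic Julia set $\partial K_0$ has zero area. Hence so do the parameters in question.

Suppose instead that at $t_0$ the orbit avoids $K$. By Lemma \ref{bind}(b) it lies in $J(f_{t_0})$. By Lemmas \ref{bind}(b) and \ref{param}, there are arbitrarily small disks about $t_0$ that some $v_n$ maps, with bounded distortion, over a disk of fixed radius centered on $J(f_{t_0})$. The bounds may depend on $N$ and $t_0$.

The Julia set is the boundary of the basin. So a single compact subset of the basin occupies a definite fraction of each of these image disks. It remains in the basin for $t$ near $t_0$. Thus $t_0$ is not a density point of the set where the marked point is not attracted. Lebesgue's density theorem finishes the proof.
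\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{structure}]
Call an admissible map \emph{exceptional} if a free critical value fails, or if it has a trap of class in $\cH$ whose cycle does not attract every critical point. We show that exceptional maps have probability $o(1/N)$.

Let $E$ be the event that $f$ is admissible with no trap and $0$ fails first. For $|t|\le N^{-2}$, the shift $v\mapsto v+t$ changes the density \eqref{palm} by a factor of at most $2$ on $\cB$. So $\Prob^0(E)\le2\Prob^0(f+t\in E)$. Averaging over $t$ and using Lemma \ref{key}, we get $\Prob^0(E)\le CN^4\Lambda^{-30}$.

Next let $E$ be the event that $f$ is exceptional with its trap at $0$. Use the variables $(\kappa,p,q)$, in which $\Prob^0$ is comparable to $|A|^{-2}dm(\kappa)\,d\nu$. For $|t|\le N^{-2}$, replacing $p$ by $e^tp$ changes this measure by a bounded factor on $\cB$. Given $p,q$, let $E_t$ be the set of $\xi\in M$ for which the map $f_t$ of family (II) belongs to $E$. By \eqref{area},
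$$\Prob^0(E)\le C\int|A|^{-2}|\Phi_t(E_t)|\,d\nu\le C\int|A|^{-2}|E_t|^{1/2}\,d\nu.$$
By Lemmas \ref{key} and \ref{capture} and Fubini's theorem, the mean of $|E_t|$ over $|t|\le N^{-2}$ is at most $CN^5\Lambda^{-30}$. So in both cases $(2N-2)\Prob^0(E)=o(1/N)$.

By Proposition \ref{adm}, outside an event of probability $o(1/N)$ the map $f$ is admissible and not exceptional. There are two possibilities.

\emph{There is a trap of class $\xi\in\cH$.} All critical points are attracted to its cycle, so $f$ is hyperbolic. Hence it is stable and has a hole. Every attracting cycle attracts a critical point, so there is no other.

\emph{There is no trap, or its class is not in $\cH$.} Since $f$ has no indifferent cycle, all cycles in $K$ are repelling. By the straightening theorem and Sullivan's theorem on wandering domains, $K$ has empty interior. By Baire's theorem, the points whose orbits avoid $K\cup\Crit$ are dense. They have unbounded derivatives by Lemma \ref{bind}(b), so $J(f)=\C P^1$.

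In this second case $f$ is not stable either. Mark a free critical point in the corresponding family through $f$. If its orbit avoids $K$, then $|v_n'(0)|$ is unbounded by Lemmas \ref{bind} and \ref{param}. For a stable map the $v_n$ would form a normal family \cite{MSS,Ly}. If its orbit lands in $K=\partial K$ at a proper time $n$, stability would force $v_n(t)=H_t(v_n(0))$. This is impossible because $|v_n'(0)|>1$.

Thus, up to probability $o(1/N)$, each of $Hole_N$, $Hyp_N$ and $Stab_N$ coincides with the event that there is a trap of class in $\cH$. Proposition \ref{adm} with $E=\cH$ gives Theorem \ref{main}. With arbitrary Borel $E\subset\cH$, it shows that the conditional law of $\xi$ tends to the uniform law. Hybrid conjugacy preserves periods, and $\kappa=\xi+o(1)$. Theorem \ref{structure} now follows from \eqref{model}.
\end{proof}

\section{A hole containing a given disk}

Zhu \cite[Corollary 0.4]{Zhu} proved that $-N^{-2}\log\Prob(Hole_{N,r})$ converges to
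$$c(r)=\int_0^1\big(2x\log r-x\log x-(1-x)\log(1-x)\big)^+dx.$$
This function is continuous in $r$. By Stirling's formula it is also the limit of $N^{-2}\sum_j\log^+\big(\binom Njr^{2j}\big)$.

\begin{proof}[Proof of Theorem \ref{disk}]
For the lower bound we let one coefficient dominate, as in \cite{Zr}. Suppose that $|Q(0)|\ge2$, and that every other term of $P$ and $Q$ has modulus at most $\min(r,1)/(2N+2)$ on $|z|=r$. This has probability $e^{-(2c(r)+o(1))N^2}$. Then $f$ maps the disk into itself, so the disk misses $J(f)$.

For the upper bound we may assume $\|P\|,\|Q\|\le N^2$, since the contrary has probability at most $e^{-N^3}$. If the disk misses $J(f)$, then $f$ omits $J(f)$ on it. Fix $r'<r$.

Suppose that $J(f)$ contains three points at mutual distance at least $1/N$. Two of them are at least $1/2N$ from $f(0)$. By Schottky's theorem, $f$ stays $N^{-C}$ away from these two on $|z|<r'$. So it omits there two values, at least $1/2N$ apart, from a fixed net of $N^C$ points.

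The corresponding combinations of $P$ and $Q$ are SU(2) polynomials without zeros in $|z|<r'$. Their correlation is at most $1-1/(CN^2)$. Their joint density is therefore at most $(CN^2)^{N+1}$ times that of two independent SU(2) polynomials multiplied by $\sqrt2$. Having a hole is invariant under scaling, so this case has probability at most $e^{CN\log N}\Prob(Hole_{N,r'})^2$.

Otherwise $J(f)$ is covered by two disks of radius $1/N$. For $a\in J(f)$ we have $f^{-1}(a)\subset J(f)$. So some unit combination $h$ of $P$ and $Q$ has at least $N/2$ zeros in a disk $B(x,2/N)$, with $x$ in a fixed net of $CN^2$ points. Rotate $x$ to $0$. The Mahler measure of $h$ is at most $2^{N/2}\|h\|$, so factoring gives $|h|\le C^NN^{-N/2}$ on $|z|=1/N$.

By Cauchy's estimates, the coefficients of $h$ of order at most $N/4$ are then below $\epsilon=C^NN^{-N/4}$. Take a net of combinations with mesh $\epsilon/N^2$. This case has probability at most $N^C\epsilon^{-2}(C\epsilon)^{N/2}\le e^{-N^2\log N/C}$. Letting $r'\to r$ completes the proof.
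\end{proof}

\end{document}
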